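# A Short Proof of the m-out-of-n Bootstrap Mean Squared Error Expansion for Density-Weighted Averages

Claude

*Autonomous unpublished manuscript*

January 2007

**Abstract**

Goh (2007, Theorem 2) expands the m-out-of-n bootstrap estimate of the mean squared error of a density-weighted average, for resamples of size $m=O(\sqrt n)$. This paper derives the expansion from the variance formula for U-statistics and the triangle inequality, with no normal approximation. The remainder is negligible in mean, uniformly over bandwidth constants in a compact interval. Goh's assumptions suffice for resampling without replacement. Resampling with replacement also needs a bound on the diagonal of the U-statistic kernel, which his proof uses implicitly in a stronger form. The further claim that the supremum of the remainder is negligible is false under his assumptions. It is proved here under a condition on the derivative of the kernel in the bandwidth.

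JEL Classification: C14

KEYWORDS: Bandwidth selection, density-weighted averages, m-out-of-n bootstrap, U-statistics

## 1 Introduction

The subject of this paper is the justification of a bootstrap rule for choosing the bandwidth of a density-weighted average. The bandwidth affects the mean squared error of such an estimator only at second order. Härdle and Tsybakov (1993) obtained the relevant terms for average derivatives. Powell and Stoker (1996) did so for the general class and proposed a plug-in rule.

Hall (1990) used resamples smaller than the sample to estimate mean squared error in nonparametric problems. Following a suggestion of Horowitz (1998), Goh (2007) applied this device to density-weighted averages. His main result, Theorem 2, states that the bootstrap mean squared error reproduces the Powell–Stoker expansion at the resample size. His proof uses a conditional central limit theorem, uniform and nonuniform Berry–Esséen bounds, fourth moments of U-statistics and a chaining argument.

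None of these tools is needed. Up to a negligible error, the bootstrap mean squared error depends on the data only through the pilot estimate, one mean and two standard deviations. The proof below estimates the standard deviations rather than the variances. Since they are seminorms of the kernel, the triangle inequality replaces the expansion of multiple sums. The same property controls their variation with the bandwidth.

The original statement needs care on two points. First, it is accompanied by formulas for resampling both with and without replacement. All the resulting statistics are covered here. Those that use replacement need a bound on the diagonal of the kernel, which Goh uses but does not list.

Second, uniformity in the bandwidth constant has two meanings. If the supremum is taken outside the probability, uniformity needs no further hypothesis. If it is taken inside, as in Goh's display (67), **the claim is false under his assumptions**, even for normal data and an infinitely differentiable smoothing kernel. That version is proved here under an added condition on the dependence of the kernel on the bandwidth.

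The ingredients are classical. The variance formula is due to Hoeffding (1948), and its finite-population form goes back to Nandi and Sen (1963). Row averages were used to estimate the variance of a U-statistic by Sen (1960) and, in this setting, by Powell et al. (1989). Bickel and Freedman (1981) pointed out the role of the diagonal. The closest work in method is that of Cattaneo et al. (2014) and Cattaneo and Jansson (2022). They calculate bootstrap moments directly for average derivatives and average densities in order to study the validity of inference.

Section 2 describes the estimators, Section 3 states the results and Section 4 proves the theorem. Section 5 gives the counterexamples and Section 6 concludes. Two short lemmas are proved in the appendix.

### A word on notation

For a random variable, $\|Z\|=(EZ^2)^{1/2}$. For a symmetric function $w(x,y)$, write $\|w\|=\|w(X_1,X_2)\|$ and

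$$
\bar w(x)=E[w(x,X_2)],\qquad r_i(w)=\frac1{n-1}\sum_{j\ne i}w(X_i,X_j),\qquad U_n(w)=\frac1n\sum_{i=1}^n r_i(w).
$$

The symbols $E^*$ and $Var^*$ denote moments conditional on the sample.

## 2 Density-weighted averages

Let $X_1,\dots,X_n$ be iid, and let $g_h(x,y)=g(x,y,h)$ be measurable and symmetric in $(x,y)$. As in Goh's theorem, $g$ is real-valued. The estimator, its mean and the estimand are

$$
\hat\theta_n(h)=U_n(g_h),\qquad \theta(h)=E[g_h(X_1,X_2)],\qquad \theta_0=\lim_{h\to0}\theta(h).
$$

Hoeffding's formula states that, whenever $\|w\|<\infty$,

$$
Var[U_n(w)]=\binom n2^{-1}\Big\{2(n-2)Var[\bar w(X_1)]+Var[w(X_1,X_2)]\Big\}.
$$

Consequently

$$
\|U_n(w)-E[U_n(w)]\|\le\frac{2\|\bar w(X_1)\|}{\sqrt n}+\frac{2\|w\|}{n}\le\frac{4\|w\|}{\sqrt n}. \tag{1}
$$

### 2.1 Examples

Let $K$ be an even function on $\mathbb R^d$ with integral one, and put $K_h(t)=h^{-d}K(t/h)$. The standard examples are those of Powell and Stoker (1996).

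**Example 1** (Average densities). $g_h(X_i,X_j)=K_h(X_i-X_j)$.

**Example 2** (Average derivatives). With $X_i=(Y_i,W_i)$, the kernel is a coordinate of $-\nabla K_h(W_i-W_j)(Y_i-Y_j)$.

**Example 3** (Conditional covariances). With $X_i=(Y_i,V_i,W_i)$, the kernel is a coordinate of $\frac12K_h(W_i-W_j)(V_i-V_j)(Y_i-Y_j)$.

## 3 Main Results

### 3.1 Setup and assumptions

Put $\bar g_0(x)=\lim_{h\to0}\bar g_h(x)$ and $\sigma^2=Var[\bar g_0(X_1)]$. The following are Goh's assumptions, with only the needed part of the first retained. Orders refer to $h\to0$.

**Assumption 1.** $E[\bar g_0(X_1)]=\theta_0$.

**Assumption 2.** For some $\alpha>0$, $\bar g_h-\bar g_0=sh^\alpha+\bar s_h$, where $S\equiv E[s(X_1)]\ne0$ and $\|\bar s_h(X_1)\|=o(h^\alpha)$.

**Assumption 3.** For some $\gamma>0$, $E[g_h^2(X_1,X_2)\mid X_1]=q(X_1)h^{-\gamma}+\bar q_h(X_1)$, where $Q\equiv E[q(X_1)]\ne0$ and $E|\bar q_h(X_1)|=o(h^{-\gamma})$.

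**Assumption 4.** $E[\bar g_0^4(X_1)]<\infty$ and $E[g_h^4(X_1,X_2)]=O(h^{-3\gamma})$.

**Assumption 5.** $2\alpha>\gamma$.

At any one small $h$, the functions $\bar g_h$, $\bar g_0$ and $\bar s_h$ are square integrable. Hence so is $s$, and

$$
\theta(h)-\theta_0=(S+o(1))h^\alpha,\qquad \|\bar g_h(X_1)-\bar g_0(X_1)\|=O(h^\alpha),\qquad \|g_h\|^2=(Q+o(1))h^{-\gamma}. \tag{2}
$$

In particular $Q>0$. The pilot bandwidth $h_n$ is nonrandom and satisfies Goh's conditions

$$
h_n=o\big(n^{-1/(2\alpha)}\big),\qquad h_n^{-1}=o\big(n^{1/\gamma}\big). \tag{3}
$$

### 3.2 Bootstrap estimates of mean squared error

Fix any $\epsilon\in(0,1)$ and let

$$
h_m=km^{-\frac2{2\alpha+\gamma}},\qquad k\in T\equiv[\epsilon,\epsilon^{-1}].
$$

Draw indices $I_1,\dots,I_m$ uniformly from $\{1,\dots,n\}$, with or without replacement, and set

$$
\hat\theta_m^*(h)=\binom m2^{-1}\sum_{i<j}g_h(X_{I_i},X_{I_j}).
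$$

Goh's estimate of mean squared error, denoted here by $M_m(k)$, has three readings.

- **(W)** $E^*[(\hat\theta_m^*(h_m)-\hat\theta_n(h_n))^2]$ without replacement. This agrees with his (26) and his concluding section.
- **(R)** The same expression with replacement. This agrees with his (24), (25) and (27).
- **(H)** The hybrid $(\hat\theta_n(h_m)-\hat\theta_n(h_n))^2+Var^*[\hat\theta_m^*(h_m)]$, with the variance taken under replacement. This is the first line of his (29).

Two further conditions will be referred to.

**Condition D** (Diagonal). $E[g^2(X_1,X_1,h_m)]=o(nh_m^{-\gamma})$ uniformly in $k\in T$.

**Condition B** (Dependence on the bandwidth). For every $(x,y)$, the map $h\mapsto g_h(x,y)$ is locally absolutely continuous, and $h\,\partial g_h/\partial h$ has a measurable symmetric version $\dot g_h$ with

$$
\|\dot g_h\|=O(h^{-\gamma/2}),\qquad \big\|E[\dot g_h(X_1,X_2)\mid X_1]\big\|=O(h^\alpha).
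$$

In cases (R) and (H), $\dot g$ also satisfies Condition D.

**Theorem 1.** *Let Assumptions 1–5 and (3) hold, and let $m\to\infty$ with $m^2=O(n)$. In cases (R) and (H), let Condition D hold. Define $R_m(k)$ by*

$$
M_m(k)=\frac{4\sigma^2}{m}+S^2h_m^{2\alpha}+\frac{2Q}{m^2}h_m^{-\gamma}+R_m(k).
$$

*(a) Then $\sup_{k\in T}E|R_m(k)|=o\big(m^{-\frac{4\alpha}{2\alpha+\gamma}}\big)$.*

*(b) If Condition B also holds, then $E\big[\sup_{k\in T}|R_m(k)|\big]=o\big(m^{-\frac{4\alpha}{2\alpha+\gamma}}\big)$.*

*Proof.* See Section 4. □

**Remark 1.** The range of $m$ contains Goh's, which is $m\propto n^\delta$ with $0<\delta\le\frac12$. By Markov's inequality, part (a) gives his expansion with a remainder that is $o_p(m^{-4\alpha/(2\alpha+\gamma)})$ uniformly in $k$. That is, for every $\eta>0$,

$$
\sup_{k\in T}P\Big[|R_m(k)|>\eta m^{-\frac{4\alpha}{2\alpha+\gamma}}\Big]\to0.
$$

Part (a) also controls the maximum over any fixed finite grid, such as the grid in his simulations. Part (b) moves the supremum over all of $T$ inside the probability.

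The terms of the expansion that depend on $k$ equal $m^{-4\alpha/(2\alpha+\gamma)}L(k)$, where $L(k)=S^2k^{2\alpha}+2Qk^{-\gamma}$. The unique minimizer of $L$ is the Powell–Stoker constant $k_0=\{\gamma Q/(\alpha S^2)\}^{1/(2\alpha+\gamma)}$.

**Corollary 1.** *Under the conditions of Theorem 1(b), suppose that $k_0\in T$ and that $\hat k$ is a measurable minimizer of $M_m$ on $T$. Then $\hat k\to k_0$ in probability.*

*Proof.* We have $0\le L(\hat k)-L(k_0)\le2m^{4\alpha/(2\alpha+\gamma)}\sup_T|R_m|=o_p(1)$. The function $L$ is continuous, $T$ is compact and the minimizer is unique. □

### 3.3 Scope of the two conditions

Assumptions 1–5 concern pairs of independent observations, whereas a resample drawn with replacement may contain an observation twice. Goh (2007, Appendix A.1) applies Assumption 3 to such pairs as well. That amounts to assuming $E[g_h^2(X_1,X_1)]=O(h^{-\gamma})$, which implies Condition D.

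Condition D holds in all three examples. In Examples 2 and 3 the diagonal vanishes. In Example 1, $\gamma=d$ and $g_h^2(x,x)=K(0)^2h^{-2\gamma}$, while $h_m^{-\gamma}=o(m)$.

Condition B asks that the orders in Assumptions 2 and 3 survive differentiation. In the examples, let $K$ be a Schwartz function, such as the Gaussian kernel, or a $C^2$ function of compact support. Then $\dot g_h$ is obtained from $g_h$ on replacing $K$ by $\dot K(t)=-\operatorname{div}(tK(t))$. Integration by parts gives $\int t^\nu\dot K=|\nu|\int t^\nu K$ for every multi-index $\nu$. Thus $K+\dot K$ is another smoothing kernel of the same order. If Assumptions 2 and 3 hold for both kernels, with the same $\alpha$, $\gamma$ and $\bar g_0$, Condition B follows by subtraction.

Condition B is not claimed to be the weakest possible. For example, it excludes the uniform kernel, to which only part (a) applies.

## 4 Proof of Theorem 1

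Write $h=h_m$ and $a=m^{-2\alpha/(2\alpha+\gamma)}$, so that the required order of the remainder is $o(a^2)$. All order symbols below are nonrandom and uniform in $k\in T$. The rates enter only through

$$
h^\alpha=k^\alpha a,\qquad h^{-\gamma/2}=k^{-\gamma/2}ma,\qquad ma\to\infty,\qquad ma^2\to0,\qquad n^{-1/2}=O(1/m). \tag{4}
$$

Fix one of the two resampling schemes. Let $\pi$ be the probability that $I_1=I_2$, which is $0$ without replacement and $1/n$ with replacement. For a symmetric kernel $w$, put

$$
\hat w_i=E^*[w(X_{I_1},X_{I_2})\mid I_1=i]=(1-\pi)r_i(w)+\pi w(X_i,X_i).
$$

Let $\mu(w)$ and $u(w)$ be the mean and standard deviation of the list $\hat w_1,\dots,\hat w_n$, with divisor $n$. Let $v(w)$ be the standard deviation of $w(X_{I_1},X_{I_2})$ given the sample. Then $\mu$ is linear, $u$ and $v$ are seminorms, and $u\le v$. When the argument is omitted it is $g_h$. In particular $\mu=E^*[\hat\theta_m^*(h)]$.

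**Lemma 1.** *Under either scheme, if $m\to\infty$ and $m^2=O(n)$, then*

$$
Var^*[\hat\theta_m^*(h)]=\frac{4u^2}m+\frac{2v^2}{m^2}+O\Big(\frac{u^2}{m^2}+\frac{v^2}{m^3}\Big),
$$

*where the implied constant does not depend on the sample or the kernel.*

**Lemma 2.** *Let the kernel $w$, which may depend on $n$ and $k$, satisfy $\|w\|=O(ma)$ and $\sqrt\pi\,\|w(X_1,X_1)\|=o(ma)$. Then, under (4),*

$$
\|\hat w_i-r_i(w)\|=o(a),\qquad \|\hat w_i-\bar w(X_i)\|=O(a),\qquad \|v(w)\|=O(ma).
$$

The proofs are in Appendices A.1 and A.2. The norms in Lemma 2 do not depend on $i$. The lemma applies to $w=g_h$ by (2), (4) and, when $\pi\ne0$, Condition D.

Define four normalized errors:

$$
Z_0=\frac{\hat\theta_n(h_n)-\theta_0}a,\qquad Z_1=\frac{\mu-\theta_0}a-Sk^\alpha,\qquad Z_2=\frac{u-\sigma}{ma^2},\qquad Z_3=\frac v{ma}-\sqrt Q\,k^{-\gamma/2}.
$$

**Proposition 1.** *Under the conditions of Theorem 1(a), $\sup_{k\in T}\|Z_j\|\to0$ for $j=0,1,2,3$.*

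*Proof.* *The pilot.* By (1)–(3),

$$
\|\hat\theta_n(h_n)-\theta_0\|=O\big(h_n^\alpha+n^{-1/2}+n^{-1}h_n^{-\gamma/2}\big)=O(n^{-1/2})=o(a).
$$

*The mean.* Averaging the first bound of Lemma 2 over $i$ gives $\|\mu-\hat\theta_n(h)\|=o(a)$. By (1), $\|\hat\theta_n(h)-\theta(h)\|=O(n^{-1/2}+ma/n)=o(a)$. By (2), $\theta(h)-\theta_0=Sk^\alpha a+o(a)$.

*The standard deviation $u$.* Let $\hat\sigma$ be the standard deviation of the list $\bar g_0(X_1),\dots,\bar g_0(X_n)$. With $w=g_h$, the triangle inequality for standard deviations gives

$$
(u-\hat\sigma)^2\le\frac1n\sum_{i=1}^n\big(\hat w_i-\bar g_0(X_i)\big)^2 .
$$

Lemma 2 and (2) therefore yield

$$
\|u-\hat\sigma\|\le\|\hat w_1-\bar g_h(X_1)\|+\|\bar g_h(X_1)-\bar g_0(X_1)\|=O(a).
$$

The variance $\hat\sigma^2$ is $1-1/n$ times the U-statistic with kernel $\frac12(\bar g_0(x)-\bar g_0(y))^2$. Hence $\|\hat\sigma^2-\sigma^2\|=O(n^{-1/2})$ by (1) and Assumption 4. If $\sigma>0$ then $|\hat\sigma-\sigma|\le|\hat\sigma^2-\sigma^2|/\sigma$, and if $\sigma=0$ then $\hat\sigma=0$ almost surely. In either case $\|u-\sigma\|=O(a)=o(ma^2)$.

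*The standard deviation $v$.* By definition,

$$
v^2=(1-\pi)U_n(g_h^2)+\frac\pi n\sum_{i=1}^ng_h^2(X_i,X_i)-\mu^2 .
$$

The middle term vanishes or, by Condition D, has mean $o(m^2a^2)$. Also $E[\mu^2]=O(1)=o(m^2a^2)$. By (2), $U_n(g_h^2)$ has mean $(Qk^{-\gamma}+o(1))m^2a^2$. By (1) and Assumption 4, its standard deviation is at most

$$
4\|g_h^2\|/\sqrt n=O\big((ma)^3/m\big)=o(m^2a^2).
$$

Since $(\sqrt x-\sqrt y)^2\le|x-y|$, it follows that $E[Z_3^2]\le E\big|v^2/(ma)^2-Qk^{-\gamma}\big|=o(1)$. □

*Proof of part (a).* In cases (W) and (R),

$$
M_m(k)=(\mu-\hat\theta_n(h_n))^2+Var^*[\hat\theta_m^*(h)].
$$

Lemma 1 and the definitions of the $Z_j$ give

$$
\begin{aligned}
\frac{R_m(k)}{a^2}={}&(Z_1-Z_0)\big(Z_1-Z_0+2Sk^\alpha\big)+4Z_2\big(ma^2Z_2+2\sigma\big)\\
&+2Z_3\big(Z_3+2\sqrt Q\,k^{-\gamma/2}\big)+O\Big(\frac{1+Z_2^2}{(ma)^2}+\frac{1+Z_3^2}m\Big).
\end{aligned}
$$

The same identity holds in case (H), with $Z_1$ taken from the scheme without replacement and $Z_2,Z_3$ from the scheme with replacement. Put $Z=\sum_j|Z_j|$. In every case there is a constant $C$ such that

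$$
|R_m(k)|/a^2\le C(Z+Z^2)+o(1). \tag{5}
$$

Taking expectations and using Proposition 1 proves (a). □

*Proof of part (b).* By (5), and because $Z_0$ does not depend on $k$, it suffices to show that $E[\sup_TZ_j^2]\to0$ for $j=1,2,3$.

For a given sample, the matrix $(g_h(X_i,X_j))$ is absolutely continuous in $k$, with derivative $(\dot g_h(X_i,X_j))/k$. Since $\mu$ is linear and $u,v$ are seminorms, all three are absolutely continuous in $k$. Almost everywhere,

$$
|\mu'|=|\mu(\dot g_h)|/k,\qquad |u'|\le u(\dot g_h)/k,\qquad |v'|\le v(\dot g_h)/k.
$$

By Condition B, Lemma 2 applies to $w=\dot g_h$, and $\|\bar w(X_1)\|=O(a)$. Hence

$$
E[\mu(w)^2+u(w)^2]=\|\hat w_1\|^2=O(a^2),\qquad \|v(w)\|=O(ma).
$$

It follows that $|Z_j'(k)|\le D(k)$ almost everywhere, for a process $D$ with $\sup_T\|D(k)\|=O(1)$. Now integrate the derivative of $Z_j^2$, as in the usual proof of the one-dimensional Sobolev inequality:

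$$
\sup_TZ_j^2\le Z_j(1)^2+2\int_T|Z_j(k)|\,D(k)\,dk.
$$

By the Cauchy–Schwarz inequality, the right side has mean at most

$$
\|Z_j(1)\|^2+2\int_T\|Z_j(k)\|\,\|D(k)\|\,dk,
$$

which tends to zero by Proposition 1. □

**Remark 2.** The pilot enters (5) only through $Z_0$. Both parts therefore remain true in probability if $\hat\theta_n(h_n)$ is replaced by any statistic, not depending on $k$, that equals $\theta_0+o_p(a)$. This includes any $\sqrt n$-consistent pilot with a data-dependent bandwidth.

## 5 Counterexamples

This section shows that neither added condition can simply be deleted. Let the $X_i$ be standard normal with density $\phi$, and let $m\propto n^\delta$ with $0<\delta\le\frac12$. The pilot bandwidth satisfies (3).

Consider Example 1 with $d=1$, where $K$ is an even probability density with $\int|t|^3K<\infty$ and $\int K^4<\infty$. For $p=1,2,4$,

$$
E[g_h^p(x,X_2)]=h^{1-p}\int K^p(t)\,\phi(x+ht)\,dt.
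$$

Apply Taylor's formula for $p=1$, dominated convergence for $p=2$, and the bound $\phi\le1$ for $p=4$. This verifies Assumptions 1–5 with

$$
\alpha=2,\qquad\gamma=1,\qquad\bar g_0=\phi,\qquad s=\tfrac12\phi''\int t^2K,\qquad q=\phi\int K^2 .
$$

Here $S\neq0$ because $\int\phi''\phi=-\int(\phi')^2$.

**Proposition 2.** *There is a kernel $g$ satisfying Assumptions 1–5 for which, in cases (R) and (H), $M_m(k)\to\infty$ almost surely for every $k$.*

*Proof.* The construction adapts the diagonal example of Bickel and Freedman (1981). Take $K=\phi$, but redefine $g_h(x,x)=e^{1/h}$. Ties have probability zero, so Assumptions 1–5 are unaffected. Conditioning on whether $I_1=I_2$ gives

$$
v^2\ge\frac1n\Big(1-\frac1n\Big)\big(e^{1/h_m}-\hat\theta_n(h_m)\big)^2,
$$

and $0\le\hat\theta_n(h_m)\le1/h_m$ almost surely. Hoeffding's formula gives $M_m(k)\ge2v^2/m^2$. This diverges, because $1/h_m=m^{2/5}/k$ and $n$ grows as a power of $m$. □

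**Proposition 3.** *There is a positive, infinitely differentiable smoothing kernel for which Assumptions 1–5 and Condition D hold, but $\sup_{k\in T}R_m(k)\to\infty$ in probability in each of the cases (W), (R) and (H).*

*Proof.* Let $\psi$ be smooth and supported in $[-1,1]$, with $0\le\psi\le1$ and $\psi(0)=1$. Put

$$
K(t)=c\Big\{\phi(t)+\sum_{j\ge1}e^j\,\psi\big(e^{5j}(|t|-j)\big)\Big\},
$$

where $c$ makes the integral one. The spikes are disjoint, and those at $\pm j$ have height $ce^j$ and width at most $2e^{-5j}$. Hence $\int|t|^3K$ and $\int K^4$ are finite, and Assumptions 1–5 hold. Condition D holds as in Section 3.3.

Let $A=|X_1-X_2|\,m^{2/5}$, which tends to infinity almost surely. As $k$ ranges over $[\epsilon,1]$, the ratio $|X_1-X_2|/h_m$ ranges over $[A,A/\epsilon]$. For large $m$ this interval contains an integer, and at the corresponding $k$ we have $g(X_1,X_2,h_m)\ge ce^A$.

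Since $g\ge0$, at this $k$ we have $\mu\ge cn^{-2}e^A$ under either scheme. This lower bound tends to infinity almost surely. The pilot is bounded in probability, so the supremum of the squared bias term in $M_m(k)$ diverges in probability. The three leading terms of the expansion tend to zero uniformly on $T$. □

**Remark 3.** Requiring $K$ to be bounded would not rescue the claim. Let $N$ be a symmetric dense $G_\delta$ set of measure zero containing $0$. Let $K$ equal $0$ on $N$ and $\phi$ elsewhere. By Baire's theorem, for every sample some $k\in T$ puts all the ratios $(X_i-X_j)/h_m$ in $N$. At this $k$, $M_m(k)=\hat\theta_n(h_n)^2$, which converges in probability to $\theta_0^2>0$.

**Remark 4.** The corresponding gap in Goh's proof is at the end of his Section 4. The passage from a grid to the whole interval treats as uniform an $o_p$ bound that was obtained only for fixed bandwidth constants.

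## 6 Conclusion

The bootstrap expansion follows from an exact variance formula and mean square bounds on four statistics. For $m=O(\sqrt n)$, Goh's assumptions make the remainder negligible in mean, uniformly over bandwidth constants in a compact interval. A diagonal bound must be added when resampling is with replacement. Those assumptions do not control the supremum of the remainder over the interval. Under Condition B the supremum is negligible, and the bootstrap minimizer consistently estimates the optimal constant whenever the interval contains it.

## A Proofs of the lemmas

### A.1 Proof of Lemma 1

Put $G_{ij}=g_h(X_{I_i},X_{I_j})$ for $i\neq j$. The indices are exchangeable. The conditional covariance of $G_{ij}$ and $G_{i'j'}$ thus depends only on the number $l$ of elements that $\{i,j\}$ and $\{i',j'\}$ share. Call it $c_l$, so that $c_2=v^2$. Counting pairs gives

$$
Var^*[\hat\theta_m^*(h)]=\binom m2^{-1}\Big\{v^2+2(m-2)c_1+\binom{m-2}2c_0\Big\}. \tag{6}
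$$

With replacement, independence gives $c_1=u^2$ and $c_0=0$.

Without replacement, extend the draw to a random permutation $I_1,\dots,I_n$. The average of $G_{12},\dots,G_{1n}$ is $r_{I_1}(g_h)$, whose conditional variance is $u^2$. Moreover, (6) vanishes at $m=n$. These two facts read

$$
(n-1)u^2=v^2+(n-2)c_1,\qquad v^2+2(n-2)c_1+\binom{n-2}2c_0=0.
$$

Solving them and using $u\le v$ gives

$$
c_1=u^2+O(v^2/n),\qquad c_0=O(u^2/n+v^2/n^2).
$$

These bounds therefore hold under both schemes. Substitute them in (6), where the coefficients of $v^2$ and $c_1$ are $2/m^2+O(m^{-3})$ and $4/m+O(m^{-2})$, and the coefficient of $c_0$ is at most one. Since $1/n=O(m^{-2})$, the lemma follows. □

### A.2 Proof of Lemma 2

We have $\hat w_i-r_i(w)=\pi\{w(X_i,X_i)-r_i(w)\}$ and $\pi\le1/n$. Hence

$$
\|\hat w_i-r_i(w)\|\le\pi\|w(X_1,X_1)\|+\pi\|w\|=o(ma/\sqrt n)=o(a).
$$

Given $X_i$, the quantity $r_i(w)$ is an average of $n-1$ iid variables with mean $\bar w(X_i)$. Thus

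$$
\|r_i(w)-\bar w(X_i)\|\le\|w\|/\sqrt{n-1}=O(a),
$$

and the second bound follows from the first. Finally,

$$
E[v(w)^2]\le(1-\pi)\|w\|^2+\pi\|w(X_1,X_1)\|^2=O(m^2a^2).\qquad□
$$
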